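# Estimating Population Risk More Accurately than the Training Loss Along Self-Concordant Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much flow approximate leave-one-out (Flow-ALO) improves on the training loss as an estimator of the conditional population risk of a gradient flow. The losses are convex or weakly convex and self-concordant in the sense of logistic regression. The dimension and the data distribution are arbitrary. At time $t\le n$, when held-out losses have bounded second moment, the worst-case root-mean-square error of the training loss has order $n^{-1/2}+t/n$. That of Flow-ALO has order
$$n^{-1/2}+t^{1/2}n^{-3/4}+(t/n)^2,$$
with a lower bound that matches up to a factor $\log^2 n$. The gain is polynomial throughout $n^{1/2}\ll t\ll n$. It disappears if self-concordance is replaced by a bounded third derivative. For logistic regression with bounded features, exact leave-one-out remains consistent under every distribution at all times $t=O(n)$, where the training loss can be inconsistent. The Flow-ALO bound also covers wide two-layer networks in neural-tangent scaling.

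## 1 Introduction

Does a deletion response estimate population risk any better than the training loss that it corrects? Song [18] shows that Flow-ALO recovers the risk curve of a smooth gradient flow at rate $n^{-1/2}$ on a fixed horizon. On such a horizon one deletion moves the path by $O(n^{-1})$, so the training loss achieves the same rate.

For convex losses, one deletion moves the path by at most order $\beta=t/n$ at time $t$. The correction can therefore improve the rate only when $t\gg\sqrt n$, and the available dimension-free guarantees give no improvement there. The response error $t^3/n^2$ of [18, Theorem 4.3] then exceeds $\beta$. Stability bounds assign even exact leave-one-out (LOO) the same error $n^{-1/2}+\beta$ as the training loss. We settle the comparison up to the overfitting time $t\asymp n$.

### 1.1 Contributions

The main result is Theorem 6.2. Let $\sigma/\sqrt n$ be the error scale of an independent validation sample of size $n$. Then Flow-ALO has root-mean-square error at most of order
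$$\frac{\sigma}{\sqrt n}+\Big(\beta\cdot\frac{\sigma}{\sqrt n}\Big)^{1/2}+\beta^2 .$$
Thus the error $\beta$ of the training loss is replaced by its square and by its geometric mean with the validation error. Theorem 6.4 shows that both terms occur.

The square comes from Theorem 4.1, which lowers the response error from $t^3/n^2$ to $t^2/n^2$ without any positive lower bound on curvature. Example 5.1 shows that convexity and a bounded third derivative do not suffice for this.

The geometric mean comes from Theorem 6.1 on exact LOO. We bound the covariance of two held-out losses by the squared norm of a cross-covariance operator between displacements and gradients. This operator obeys an energy inequality. Summation by parts over the sample shows that the source term of the inequality is small in expectation.

Theorem 6.5 treats logistic regression at times $t=O(n)$. Deleting an observation can then change its own prediction by a constant. We prove that, under every distribution, it changes a fresh prediction by a polynomially small amount.

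### 1.2 Problem formulation

Let $S=(Z_1,\dots,Z_n)$, $n\ge5$, be iid with law $P_0$. Let $\Theta$ be a finite-dimensional Hilbert space. One jointly measurable loss $\ell_z:\Theta\to\mathbb R$ is used for training and evaluation. Put $\varepsilon=1/(n-1)$ and
$$F_n=\frac1n\sum_j\ell_{Z_j},\qquad F_{-i}=\varepsilon\sum_{j\ne i}\ell_{Z_j},\qquad R=\int\ell_z\,dP_0(z).$$
Let $\theta_t$ and $\theta_{-i,t}$ be the gradient flows of $F_n$ and $F_{-i}$ from a deterministic $\theta_0$. The target is $\mathsf R_S(t)=R(\theta_t)$. The training loss, exact-LOO score and deletion risk are
$$\mathsf T_n(t)=F_n(\theta_t),\qquad \mathsf C_n^{\rm LOO}(t)=\frac1n\sum_i\ell_{Z_i}(\theta_{-i,t}),\qquad \mathsf R_S^-(t)=\frac1n\sum_iR(\theta_{-i,t}).$$
For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 1.3 Related work

Flow-ALO, and the division of its error into approximation, fluctuation and deletion-to-full transfer, are due to Song [18]. For convex losses, the concentration radius of [18, Theorem 7.4] contains a term of order $t/\sqrt n$. The discrete recursion is due to Luo, Ren and Barber [11]. Their $n^{-2}$ bound, like the endpoint bound of Wilson, Kasy and Mackey [20], requires positive curvature and compares scores rather than risks.

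Kearns and Ron [9] call a bound a sanity check if it shows that LOO is not much worse than the training error. Uniform stability gives bounds of this kind [5]. For convex losses the stability parameter has order $t/n$ [8], and the sharp general second-moment bound is $n^{-1}+\beta^2$ [6]. The covariance identity behind such results goes back to Rogers and Wagner [17] and underlies loss stability [2, 10]. We use it without applying Cauchy–Schwarz to the main covariance term.

In proportional dimension, LOO and its approximations are known to succeed where the training loss fails. See Rahnama Rad, Zhou and Maleki [15] and Bellec [3] for regularized minimizers, and Patil, Wu and Tibshirani [14] and Tan and Bellec [19] for iterates. These results assume a random-matrix model for the features. We know of no earlier distribution-free bound below the stability rate for the flows considered here.

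Several ingredients are borrowed. The self-concordance condition is Bach's [1], and Fisher et al. [7] apply it to influence functions at a minimizer. The iteration in Section 3 is quasilinearization [4]. Our summation by parts resembles the proof that a monotone Boolean function has total influence $O(\sqrt n)$ [13]. Theorem 6.4(ii) is a smooth version of the classical majority-vote example, which is studied in detail by Nachum, Urbanke and Weinberger [12]. Richards and Kuzborskij [16] use the weak convexity of wide shallow networks to prove stability.

## 2 Setup and targets

**Assumption 2.1 (Self-concordant losses).** There are $L\ge1$ and $\kappa\ge0$ such that each $\ell_z$ is $C^3$ and, with $A_z=\nabla^2\ell_z+\kappa I$, the following hold on $\Theta$.

(a) $\ell_z\ge0$, $\ell_z(\theta_0)\le L$, $\|\nabla\ell_z\|\le L$, and $0\preceq A_z\preceq LI$.

(b) $|\nabla^3\ell_z[u,u,v]|\le L\|v\|\,\langle u,A_zu\rangle$ for all $u,v\in\Theta$.

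Call $t$ *admissible* if $1\le t\le Ln$ and $\kappa t\le L$. Throughout, $\beta=t/n$, and $c,C$ are positive constants depending only on $L$.

The main example is logistic regression. Put $\varphi(u)=\log(1+e^{-u})$ and absorb the label into the feature, so that
$$\ell_z(\theta)=\varphi(\langle z,\theta\rangle),\qquad\|z\|\le1,\qquad\theta_0=0. \tag{2.1}$$
Since $|\varphi'''|\le\varphi''\le|\varphi'|\le1$, Assumption 2.1 holds with $\kappa=0$ and any $L\ge1$.

The scale of a held-out loss is
$$\sigma_t^2=1+\sup_{s\le t}\mathbb E\,\ell_{Z_1}(\theta_{-1,s})^2 .$$
Section S.A shows that $\sigma_t^2\le C\sqrt t$ at every admissible time.

**Table 1.** Worst-case root-mean-square error for convex losses with bounded $\sigma_t$. The entry $t^{1/2}n^{-3/4}$ is sharp up to $\log^2n$, and the others up to constants.

| Estimator | $t\le n^{1/2}$ | $n^{1/2}\le t\le n^{5/6}$ | $n^{5/6}\le t\le n$ |
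|---|---|---|---|
| Training loss | $n^{-1/2}$ | $t/n$ | $t/n$ |
| Flow-ALO | $n^{-1/2}$ | $t^{1/2}n^{-3/4}$ | $(t/n)^2$ |
| Flow-ALO, with a bounded third derivative in place of (b) | $n^{-1/2}$ | $t/n$ | $t/n$ |

## 3 Deletion responses and repeated Flow-ALO sweeps

Set $x_i^{(0)}=\theta$. Define $x_i^{(k+1)}$ by linearizing the deleted flow along $x_i^{(k)}$:
$$\dot x_i^{(k+1)}=-\nabla F_{-i}(x_i^{(k)})-\nabla^2F_{-i}(x_i^{(k)})\big(x_i^{(k+1)}-x_i^{(k)}\big),\qquad x^{(k+1)}_{i,0}=\theta_0 .$$
The $k$-sweep score is
$$\widetilde{\mathsf C}_n^{(k)}(t)=\frac1n\sum_i\ell_{Z_i}(x_{i,t}^{(k)}).$$
The difference $d_i=x_i^{(1)}-\theta$ is the resummed deletion response of [18], and $\widetilde{\mathsf C}_n=\widetilde{\mathsf C}_n^{(1)}$ is the Flow-ALO score. The exact displacement is $\Delta_i=\theta_{-i}-\theta$.

## 4 Deterministic approximation at long times

Self-concordance bounds the Taylor remainder by the quadratic form that the flow dissipates. This saves one power of $t$.

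**Theorem 4.1 (Second-order error).** Under Assumption 2.1, for every sample and every admissible $t$,
$$\sup_{s\le t}\Big\{\max_i\|\Delta_{i,s}-d_{i,s}\|+|\widetilde{\mathsf C}_n(s)-\mathsf C_n^{\rm LOO}(s)|+|\mathsf R_S^-(s)-\mathsf R_S(s)|\Big\}\le C\beta^2. \tag{4.1}$$
If $\beta\le c$, then for every $k\ge1$,
$$\sup_{s\le t}|\widetilde{\mathsf C}^{(k)}_n(s)-\mathsf C_n^{\rm LOO}(s)|\le(C\beta)^{2^k}. \tag{4.2}$$

The proof is in Section S.A.

## 5 An obstruction without self-concordance

A smoothed $\ell_1$ penalty makes the bias of Flow-ALO as large as the correction itself.

**Example 5.1 (First-order bias for a smooth convex loss).** Let $\Theta=\mathbb R^n$ and $\theta_0=0$, and let $P_0$ be uniform on $\{1,\dots,n\}$. Put
$$\ell_z(\theta)=\varphi(\theta(z))+\sum_{j=1}^n\psi(\theta(j)),\qquad \psi(u)=\frac{(u^2+1/n)^{1/2}}{8n}.$$
Assumption 2.1(a) holds with $\kappa=0$ and $L=2$, and $\|\nabla^3\ell_z\|_{\rm op}\le2$. Nevertheless, for large $n$ and $16\sqrt n\le t\le n$,
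$$\mathbb E\{\widetilde{\mathsf C}_n(t)-\mathsf R_S(t)\}\ge c\,t/n .$$

The verification is in Section S.A. The derivative bounds of [18], even with convexity, therefore cannot give a better rate than that of the training loss.

## 6 Estimating population risk below the stability rate

### 6.1 Fluctuation of exact LOO

**Theorem 6.1 (Geometric-mean bound).** Under Assumption 2.1, for every admissible $t$,
$$\mathbb E\{\mathsf C_n^{\rm LOO}(t)-\mathsf R_S^-(t)\}^2\le C\Big\{\frac{\sigma_t^2}{n}+\frac{\beta\sigma_t}{\sqrt n}+\beta^4\Big\}.$$

The proof is in Section S.B. Uniform stability alone gives $\beta^2$ in place of the last two terms.

### 6.2 Recovery, selection and sharpness

**Theorem 6.2 (Risk recovery by Flow-ALO).** Under Assumption 2.1, for every admissible $t$,
$$\|\widetilde{\mathsf C}_n(t)-\mathsf R_S(t)\|_2\le C\Big\{\frac{\sigma_t}{\sqrt n}+\frac{(\sigma_t\,t)^{1/2}}{n^{3/4}}+\frac{t^2}{n^2}\Big\}. \tag{6.1}$$

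This follows from (4.1) and Theorem 6.1 by the triangle inequality.

**Corollary 6.3 (Selection of a stopping time).** Let $T$ be admissible and $\mathcal H=\{2^{-j}T:j\ge0\}\cap[1,T]$. Then
$$\mathbb E\max_{t\in\mathcal H}|\widetilde{\mathsf C}_n(t)-\mathsf R_S(t)|^2\le C\Big\{\frac{\sigma_T^2\log(2T)}{n}+\frac{\sigma_TT}{n^{3/2}}+\frac{T^4}{n^4}\Big\}.$$
If $\hat t$ minimizes $\widetilde{\mathsf C}_n$ on $\mathcal H$, the same bound holds for $\mathbb E\{\mathsf R_S(\hat t)-\min_{\mathcal H}\mathsf R_S\}^2$.

To see this, sum the square of (6.1) over $\mathcal H$. The excess risk is at most twice the maximal error.

**Theorem 6.4 (Lower bounds).** Let $n$ be large and $100\le t\le n$. The following models satisfy Assumption 2.1 with $\kappa=0$ and $L=2$, and have $\sigma_t\le5$.

(i) There is a logistic model (2.1) with
$$\mathbb E\{\mathsf R_S(t)-\mathsf T_n(t)\}\ge c\beta,\qquad \mathbb E\{\widetilde{\mathsf C}_n(t)-\mathsf R_S(t)\}\ge c\beta^2 .$$

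(ii) If $t\ge4\sqrt n$, there is a one-dimensional model with
$$\|\widetilde{\mathsf C}_n(t)-\mathsf R_S(t)\|_2\ge \frac{c\,t^{1/2}}{n^{3/4}\log^2n}.$$
The same lower bound holds for exact LOO.

The proof is in Section S.D. A Bernoulli loss that does not depend on $\theta$ supplies the term $n^{-1/2}$. The upper bounds $n^{-1/2}+\beta$ in Table 1 follow from $\|\Delta_i\|,\|d_i\|\le C\beta$ and Lemma S.B.2.

### 6.3 Logistic regression at the overfitting time

When $t\asymp n$, Theorem 6.4(i) shows that the training loss and one Flow-ALO sweep can both be inconsistent. Exact LOO remains consistent.

**Theorem 6.5 (Distribution-free consistency under overfitting).** Consider (2.1), fix $L\ge1$, and let $Z\sim P_0$ be independent of $S$. For $1\le t\le Ln$,
$$\|\langle Z,\Delta_{1,t}\rangle\|_2+\|\mathsf C_n^{\rm LOO}(t)-\mathsf R_S(t)\|_2\le C\Big\{\frac{\sigma_t}{\sqrt n}+\beta^{3/4}\Big(\frac{\sigma_t}{\sqrt n}\Big)^{1/4}\Big\}.$$
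The right side is $O(n^{-1/16})$ uniformly over dimensions and distributions. It is $O(n^{-1/8})$ when $\sigma_t$ is bounded.

The proof is in Section S.C. By (4.2), for $t\le cn$ the risk bound also holds for the score obtained from $\lceil\log_2\log_2n\rceil$ Flow-ALO sweeps. We do not claim that the exponents in Theorem 6.5 are optimal.

### 6.4 Two-layer networks

**Corollary 6.6 (Nonconvex verification).** Let $\|x\|\le1$, $y\in\{-1,1\}$, and
$$\ell_{(x,y)}(\theta)=\varphi(yf_\theta(x)),\qquad f_\theta(x)=m^{-1/2}\sum_{r=1}^m\alpha_r\tanh\langle w_r,x\rangle .$$
Train both layers in the Euclidean geometry. Suppose that initially $|\alpha_r|\le1$, and that $|f_{\theta_0}|\le1$ on the support of $P_0$. Then (4.1) and (6.1) hold with absolute constants for $1\le t\le\min\{n,\sqrt m\}$.

The proof is in Section S.D. In the mean-field scaling of [18], $\kappa$ is not small, and our results do not reach long times. We also leave open whether (6.1) holds for the supremum over a continuum of times.

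## S.A Proofs for the deterministic approximation and the obstruction

Write $|u|_A^2=\langle u,Au\rangle$. Let $F=\sum_jw_j\ell_{z_j}$ with $w_j\ge0$ and $\bar w=\sum_jw_j\le2$. Put $A^F=\sum_jw_jA_{z_j}=\nabla^2F+\bar w\kappa I$. Integrating Assumption 2.1(b) along a segment gives
$$e^{-L\|v\|}A^F(x)\preceq A^F(x+v)\preceq e^{L\|v\|}A^F(x). \tag{S.1}$$
Let $\rho(x,v)=\nabla F(x+v)-\nabla F(x)-\nabla^2F(x)v$ and $A=A^F(x)$. For $\|v\|\le C$,
$$|\langle\rho(x,v),u\rangle|\le C\|v\|\,|v|_A|u|_A,\qquad\|\rho(x,v)\|\le C|v|_A^2 . \tag{S.2}$$
The first bound holds because (S.1) gives $\pm\{A^F(x+\tau v)-A\}\preceq C\|v\|A$ for $0\le\tau\le1$. The second follows from (b), (S.1) and
$$\langle\rho,u\rangle=\int_0^1(1-\tau)\nabla^3F(x+\tau v)[v,v,u]\,d\tau .$$

**Lemma S.A.1.** Let $G=\sum_jv_j\ell_{z_j'}$ have real coefficients with $\sum_j|v_j|\le2\varepsilon$. Let $x$ and $y$ be the flows of $F$ and $F+G$. Put $\delta=y-x$ and $A_s=A^F(x_s)$, and let $\gamma$ solve
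$$\dot\gamma=-\nabla^2F(x)\gamma-\nabla G(x),\qquad\gamma_0=0 .$$
For admissible $t$,
$$\sup_{s\le t}\|\delta_s\|\le C\beta,\qquad\int_0^t|\delta_s|_{A_s}^2ds\le C\beta^2,\qquad\sup_{s\le t}\|\delta_s-\gamma_s\|\le C\beta^2, \tag{S.3}$$
$$\int_0^t\|\dot x_s\|^2ds\le2L,\qquad\sup_{t/2\le s\le t}\|\dot x_s\|^2+\int_{t/2}^t|\dot x_s|_{A_s}^2ds\le\frac Ct, \tag{S.4}$$
$$|\delta_t|_{A_t}^2\le C\beta^2/\sqrt t. \tag{S.5}$$

*Proof.* We have $\dot\delta=-\{\nabla F(y)-\nabla F(x)\}-\nabla G(y)$ and $\|\nabla G\|\le C/n$. The upper right derivative of $\|\delta\|$ is therefore at most $2\kappa\|\delta\|+C/n$, which gives the first bound in (S.3). By (S.1),
$$\tfrac12\tfrac d{ds}\|\delta\|^2\le-c|\delta|_A^2+2\kappa\|\delta\|^2+C\|\delta\|/n .$$
Integration gives the second bound.

The difference $r=\delta-\gamma$ solves
$$\dot r=-\nabla^2F(x)r-\rho(x,\delta)-\{\nabla G(y)-\nabla G(x)\},$$
and the last term has norm at most $C\beta/n=C\beta^2/t$. Apply (S.2), and use Young's inequality to absorb the factor $|r|_A$ into $-|r|_A^2$. This gives
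$$\tfrac12\tfrac d{ds}\|r\|^2\le(2\kappa+t^{-1})\|r\|^2+C\beta^2|\delta|_A^2+C\beta^4/t .$$
Grönwall's inequality completes (S.3).

Since $F\ge0$, we have $\int_0^t\|\dot x\|^2\le F(\theta_0)\le2L$. Hence $\|\dot x\|^2\le4L/t$ at some time before $t/2$. Integrating
$$\tfrac12\tfrac d{ds}\|\dot x\|^2=-|\dot x|_A^2+\bar w\kappa\|\dot x\|^2$$
from that time proves (S.4).

Finally, put $h=|\delta|_A^2$. By (S.2) and $\kappa\beta\le L/n$, we can write $\dot\delta=-A\delta+\xi$ with $\|\xi\|\le C(h+1/n)$. Then $2\langle A\delta,\dot\delta\rangle\le\|\xi\|^2/2$, and (b) gives
$$\dot h\le C(\|\dot x\|+h)h+Cn^{-2}.$$
On $[t-\sqrt t/2,t]$, the integral of $\|\dot x\|+h$ is at most $C$. By (S.3), $h\le C\beta^2/\sqrt t$ somewhere in this interval. Grönwall's inequality gives (S.5). ∎

*Proof of Theorem 4.1.* Apply the lemma with $F=F_n$ and $G=\varepsilon(F_n-\ell_{Z_i})$, so that $\delta=\Delta_i$. Call the linear response $\gamma_i$.

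The equations for $d_i$ and $\gamma_i$ have the same forcing. Their Hessians are bounded below by $-\kappa I$ and differ by at most $C/n$. Thus $\|d_i-\gamma_i\|\le Ct\beta/n=C\beta^2$. Together with (S.3) and $\|\nabla\ell_z\|\le L$, this bounds the first two terms of (4.1).

The perturbations $G$ sum to zero over $i$, so $\sum_i\gamma_i=0$ and $\|n^{-1}\sum_i\Delta_i\|\le C\beta^2$. A second-order Taylor expansion of $R$ bounds the third term.

For (4.2), take $F=F_{-i}$, $A=A^F(\theta_{-i})$ and $r^k=\theta_{-i}-x_i^{(k)}$. Then
$$\dot r^{k+1}=-\nabla^2F(x_i^{(k)})r^{k+1}-\rho(x_i^{(k)},r^k).$$
Put $E_k^2=\sup_{s\le t}\|r_s^k\|^2+\int_0^t|r^k|_A^2$. If $E_k\le1$, then (S.1) and (S.2) give
$$\tfrac12\tfrac d{ds}\|r^{k+1}\|^2\le\kappa\|r^{k+1}\|^2-c|r^{k+1}|_A^2+CE_k|r^k|_A|r^{k+1}|_A .$$
Hence $E_{k+1}\le CE_k^2$. Since $E_0\le C\beta$ by (S.1) and (S.3), induction proves (4.2). ∎

*Bound on $\sigma_t$.* By (S.4), $\|\theta_{-1,s}-\theta_0\|\le C\sqrt t$, so $0\le\ell_{Z_1}(\theta_{-1,s})\le C\sqrt t$. The mean of this loss is at most $\mathbb E\mathsf T_n(s)+C\beta\le C$. Therefore $\sigma_t^2\le C\sqrt t$.

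*Verification of Example 5.1.* The coordinates evolve separately. Let $\nu$ be the number of other observations equal to $Z_1$. Let $u,v,w$ be the $Z_1$-coordinates of $\theta$, $\theta_{-1}$ and $\theta+d_1$. With $g=-\varphi'$ and $h=\varepsilon\nu g-\psi'$,
$$\dot v=h(v),\qquad\dot w=h(u)+h'(u)(w-u).$$
Consequently,
$$v_t-w_t=\int_0^te^{\int_s^th'(u_r)dr}\{h(v_s)-h(u_s)-h'(u_s)(v_s-u_s)\}\,ds. \tag{S.6}$$
We have $u,v\ge0$, and $h$ is convex on $[0,\infty)$. The integrand is therefore nonnegative, and $\varphi(w_t)\ge\varphi(v_t)$ for every sample.

With probability at least $1/e$, $\nu=0$. In that case $v=0$, $u\le1/2$ and $\dot u\ge1/(8n)$. It follows that $\int_0^t\psi''(u_s)\,ds\le8n\int_0^\infty\psi''=1$. The expression in braces in (S.6) equals
$$\psi'(u)-u\psi''(u)=\frac{u^3}{8n(u^2+1/n)^{3/2}},$$
which is at least $1/(24n)$ for $s\ge8\sqrt n$. Thus $w_t\le-c\beta$, and $\mathbb E\{\varphi(w_t)-\varphi(v_t)\}\ge c\beta$.

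The penalty and $R$ are both $Cn^{-1/2}$-Lipschitz, and convexity gives $\|\Delta_i\|,\|d_i\|\le C\beta$. The penalty therefore contributes $O(\beta/\sqrt n)$ to the difference of the scores, and $\mathsf R_S^--\mathsf R_S=O(\beta/\sqrt n)$. The identity $\mathbb E\mathsf C_n^{\rm LOO}=\mathbb E\mathsf R_S^-$ finishes the verification. ∎

## S.B Proofs for the exact-LOO fluctuation

### S.B.1 Adding one observation

For a list $V$ of observations, let $\vartheta^V$ be the flow of $\varepsilon\sum_{z\in V}\ell_z$. Then $\theta_{-i}=\vartheta^{S_{-i}}$ and $\theta_t=\vartheta^S_{t-\beta}$.

Let $V$ be an iid list of length $N\in\{n-3,n-2,n-1\}$. Let $Z,Z'$ be further independent observations, and let $W=V+Z'$ be the extended list. Define
$$\delta_s(z)=\vartheta_s^{V+z}-\vartheta_s^V,\qquad a_s^V(z)=\nabla\ell_z(\vartheta_s^{V+z}),\qquad D_s=\vartheta_s^{W+Z}-\vartheta_s^{V+Z}.$$
Note that $a_s^V(z)$ is evaluated on a path trained with $z$. The symbol $P_0$ integrates over $z$ with $V$ fixed, and a bar denotes centering: $\bar u=u-P_0u$.

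Let $A_s$ and $\rho_s(z)=\rho(\vartheta_s^V,\delta_s(z))$ refer to the objective of $V$. Then
$$\dot\delta_s(z)=-(A_s-N\varepsilon\kappa I)\delta_s(z)-\rho_s(z)-\varepsilon a_s^V(z). \tag{S.7}$$
Put
$$q_s=\ell_Z(\vartheta_s^W)-\ell_Z(\vartheta_s^V)-\langle\nabla\ell_Z(\vartheta_s^V),\delta_s(Z')\rangle,\qquad e(s)=\kappa\beta^2+\sum_{N}\mathbb E|D_s|^2_{A_Z(\vartheta_s^{V+Z})},$$
where the sum runs over the three lengths.

**Lemma S.B.1.** For $s\le t$,
$$\int_0^te\le C\beta^2,\qquad e(t)\le C\beta^2/\sqrt t, \tag{S.8}$$
$$\mathbb E\|a_s^W(Z)-a_s^V(Z)\|^2\le Ce(s),\qquad\mathbb E|q_s|\le C\{e(s)+\beta^4\}. \tag{S.9}$$
For $s,s'\in[t/2,t]$ and every realization of $W$,
$$\frac1{N+1}\sum_j\|a_s^{W_{-j}}(W_j)-a_{s'}^{W_{-j}}(W_j)\|^2\le C\frac{|s-s'|}t. \tag{S.10}$$

*Proof.* The displacement $D_s$ is symmetric in the list $V+Z$. Inside the expectation defining $e$, we may therefore replace $A_Z$ by its average over that list. Lemma S.A.1, with base list $V+Z$, gives (S.8).

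For $\|v\|\le C$, (S.1) and $A_z\preceq LI$ give
$$\|\nabla\ell_z(x+v)-\nabla\ell_z(x)\|\le C|v|_{A_z(x)}+\kappa\|v\| .$$
This proves the first bound in (S.9).

Next apply (S.3) with base list $V$ and the perturbations $\varepsilon\ell_Z$, $\varepsilon\ell_{Z'}$ and their sum. The linear responses add, so $\|D_s-\delta_s(Z')\|\le C\beta^2$. Taylor's formula and (S.1) give
$$|q_s|\le C|\delta_s(Z')|^2_{A_Z(\vartheta_s^{V+Z})}+C\kappa\beta^2 .$$
The second bound in (S.9) follows.

Finally, $a_s^{W_{-j}}(W_j)=\nabla\ell_{W_j}(\vartheta_s^W)$. The squared norm of its time derivative is at most $2L|\dot\vartheta_s^W|^2_{A_{W_j}}+2\kappa^2\|\dot\vartheta_s^W\|^2$. Cauchy–Schwarz in time and (S.4) give (S.10). ∎

### S.B.2 Summation by parts

We first record the classical covariance identity.

**Lemma S.B.2.** Let $U$ be an iid list of length $k\ge2$. Let $f(V,z)$ be bounded, vector-valued, symmetric in the list $V$, and centered in $z$. For $j=1,2$, put $\partial f_j=f(U_{-j},U_j)-f(U_{-\{1,2\}},U_j)$. Then
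$$\mathbb E\Big\|\frac1k\sum_jf(U_{-j},U_j)\Big\|^2=\frac1k\mathbb E\|f(U_{-1},U_1)\|^2+\frac{k-1}k\mathbb E\langle\partial f_1,\partial f_2\rangle .$$
The last expectation is at most $\mathbb E\|\partial f_1\|^2$.

*Proof.* Expand the square. The variable $f(U_{-\{1,2\}},U_1)$ does not depend on $U_2$, while both terms of $\partial f_2$ are centered in $U_2$. Subtracting it therefore leaves the covariance unchanged. The same holds with the indices exchanged. ∎

From now on $N\in\{n-2,n-1\}$. A *feature* is a map $b^V(z)\in\Theta$, defined for lists of lengths $N$ and $N-1$, that is symmetric in $V$, centered in $z$, and bounded by $4L$. Suppose $P_0\|b^V\|^2\le\varrho^2$ for every such list, and that $\mathbb EP_0\|b^V-b^{V_{-1}}\|^2\le\eta^2$. Define
$$\mathfrak s(b)=n^{-1/2}+\varrho\eta,\qquad K=\langle b^V(Z),b^V(Z')\rangle .$$
The kernel $K$ is centered in each of $Z$ and $Z'$.

**Lemma S.B.3.** If $Y=Y(W,Z)$ is symmetric in $W$, then $|\mathbb E[YK]|\le C\|Y\|_2\,\mathfrak s(b)$.

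*Proof.* By exchangeability, $\mathbb E[YK]=\mathbb E[Y\widehat K]$, where
$$\widehat K=\frac1{N+1}\sum_j\langle b^{W_{-j}}(Z),b^{W_{-j}}(W_j)\rangle .$$
Apply Lemma S.B.2 conditionally on $Z$. Deleting one element of $V$ changes $K$ by
$$\langle(b^V-b^{V_{-1}})(Z),b^V(Z')\rangle+\langle b^{V_{-1}}(Z),(b^V-b^{V_{-1}})(Z')\rangle .$$
Since $Z$ and $Z'$ are independent given $V$, this change has second moment at most $4\varrho^2\eta^2$. Hence $\|\widehat K\|_2\le C\mathfrak s(b)$. ∎

### S.B.3 The cross-covariance energy

Let $x\otimes y$ be the operator $v\mapsto x\langle y,v\rangle$, and let $\|\cdot\|_F$ be the Frobenius norm. Put $M_s[b]=P_0[\delta_s\otimes b^V]$. By (S.7),
$$\tfrac12\tfrac d{ds}\|M\|_F^2=N\varepsilon\kappa\|M\|_F^2-\|A_s^{1/2}M\|_F^2-P_0\langle\rho_s,Mb\rangle-\varepsilon P_0\langle a_s^V,Mb\rangle . \tag{S.11}$$

**Lemma S.B.4.** For $N=n-2$, $\beta\le1$ and every feature $b$,
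$$\mathbb E\|M_t[b]\|_F^2\le C\{\beta\sigma_t\,\mathfrak s(b)+\beta^4+n^{-1}\}.$$

*Proof.* By (S.2), the third term on the right of (S.11) is at most $C\beta\,P_0|\delta_s|_{A_s}\,\|A_s^{1/2}M\|_F$. Together with the second term, it is at most $C\beta^2P_0|\delta_s|_{A_s}^2$. The integral of this quantity is at most $C\beta^4$.

In the last term, replace $a_s^V(z)$ by $\nabla\ell_z(\vartheta_s^V)$. The cost is at most
$$C\varepsilon\beta\|M\|_F\le t^{-1}(\|M\|_F^2+C\beta^4).$$
The expectation of what remains is $-\varepsilon I_s$, where
$$I_s=\mathbb E\big[\langle\nabla\ell_Z(\vartheta_s^V),\delta_s(Z')\rangle K\big]=\mathbb E[\ell_Z(\vartheta_s^W)K]-\mathbb E[\ell_Z(\vartheta_s^V)K]-\mathbb E[q_sK].$$
The middle expectation vanishes because $K$ is centered in $Z'$. Lemma S.B.3 and (S.9) give
$$|I_s|\le C\{\sigma_t\mathfrak s(b)+e(s)+\beta^4\}.$$
Take expectations in (S.11), and apply (S.8) and Grönwall's inequality. ∎

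*Proof of Theorem 6.1.* Apply Lemma S.B.2 to the list $S$ and $f(V,z)=\ell_z(\vartheta_t^V)-R(\vartheta_t^V)$. The diagonal term is at most $\sigma_t^2/n$, and $|\partial f_1|\le C\beta$. This proves the claim if $\beta\ge1$, so assume $\beta\le1$.

Take $V=(Z_3,\dots,Z_n)$, $Z=Z_1$ and $Z'=Z_2$. Let $b_*$ be the centered version of $z\mapsto\nabla\ell_z(\vartheta_t^V)$. Then
$$\partial f_1=\langle b_*(Z),\delta_t(Z')\rangle+q_t-\mathbb E[q_t\mid V,Z'],$$
and each term is bounded by $C\beta$. The formula for $\partial f_2$ is obtained by exchanging $Z$ and $Z'$. By (S.8) and (S.9),
$$\mathbb E[\partial f_1\partial f_2]\le\mathbb E\operatorname{tr}(M_t[b_*]^2)+C\beta\,\mathbb E|q_t|\le\mathbb E\|M_t[b_*]\|_F^2+C(\beta/\sqrt n+\beta^5). \tag{S.12}$$

The bound on $e(t)$ is too weak for a direct use of Lemma S.B.4. We therefore approximate $b_*$ by gradients at two earlier times. By (S.8), there are deterministic times with
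$$s_0\in[t-\beta t/2,\,t],\quad e(s_0)\le C/n,\qquad\qquad s_1\in[t-\beta^2t/2,\,t],\quad e(s_1)\le C/t .$$
By (S.9), the feature $b_0=\bar a_{s_0}$ has $\mathfrak s(b_0)\le Cn^{-1/2}$.

Put $u^V=a_{s_1}^V-a_{s_0}^V$. By (S.10), the average of $\|u^{W_{-j}}(W_j)\|^2$ over $j$ is always at most $C\beta$. In particular, $\mathbb EP_0\|u^V\|^2\le C\beta$. Moreover, $\|u^V\|\le2L$, and deleting an observation changes $u^V$ uniformly by at most $C\beta$.

Apply Lemma S.B.2 to the list $W$ and the function $\|u^V(z)\|^2-P_0\|u^V\|^2$. Call the resulting average $\Gamma$. The preceding bounds give
$$\mathbb E\Gamma^2\le C(\beta/n+\beta^3),\qquad P_0\|u^V\|^2\le C_1\beta+|\Gamma| .$$
The second inequality uses that the numbers $P_0\|u^{W_{-j}}\|^2$ differ from one another by at most $C\beta$.

Let $b_1^V$ be the radial projection of $\bar u^V$ onto the ball of radius $(C_1\beta)^{1/2}$ in $L^2(P_0;\Theta)$. The projection preserves centering and the uniform bound, and it is nonexpansive. Hence $b_1$ is a feature, and
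$$\mathfrak s(b_1)\le n^{-1/2}+C(\beta/t)^{1/2}\le Cn^{-1/2},\qquad \mathbb EP_0\|\bar u-b_1\|^2\le\frac{\mathbb E\Gamma^2}{C_1\beta}\le C(n^{-1}+\beta^2).$$

The remainder is
$$b_2=b_*-b_0-b_1=(b_*-\bar a_t)+(\bar a_t-\bar a_{s_1})+(\bar u-b_1).$$
The first summand is bounded by $C\beta$. The second has mean square at most $C\beta^2$, by (S.10). Therefore
$$\mathbb E\|M_t[b_2]\|_F^2\le C\beta^2\,\mathbb EP_0\|b_2\|^2\le C(\beta^4+n^{-1}).$$
Apply Lemma S.B.4 to $b_0$ and $b_1$, and substitute the three bounds in (S.12). ∎

## S.C Proof for logistic regression at the overfitting time

*Proof of Theorem 6.5.* We keep the notation of Section S.B, with $N\in\{n-2,n-1\}$ and $\kappa=0$. Write $V=(x_j)$ and $\omega_j=\varphi''(\langle x_j,\vartheta_s^V\rangle)$. Then
$$A_s=\varepsilon\sum_j\omega_jx_j\otimes x_j,\qquad\rho_s(z)=\varepsilon\sum_jr_j(z)x_j,\qquad|r_j(z)|\le C\omega_j\langle x_j,\delta_s(z)\rangle^2 .$$
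For a field $y_s(z)\in\Theta$, put
$$\Sigma_s[y]=P_0[y_s\otimes y_s],\qquad w_s[y]=\varepsilon\sum_j\omega_j\big(P_0\langle x_j,y_s\rangle^2\big)^2 .$$
Since $\|x_j\|\le1$, we have $w_s[y]\le\|A_s^{1/2}\Sigma_s[y]\|_F^2$. For $r\le t$, define
$$[y]_r=\sup_{s\le r}\|\Sigma_s[y]\|_F^{1/2}+\Big(\int_0^rw_s[y]\,ds\Big)^{1/4}.$$
This is a seminorm in $y$. Indeed, $\|\Sigma_s[y]\|_F^{1/2}$ is the Schatten-4 norm of the map $\xi\mapsto P_0[\xi y_s]$ on $L^2(P_0)$, and the second term is a mixed $L^4(L^2)$ norm.

For any operator $M$ and bounded $b$, Cauchy–Schwarz in $j$ gives
$$|P_0\langle\rho_s,Mb\rangle|\le C\|b\|_\infty\,w_s[\delta]^{1/2}\,\|A_s^{1/2}M\|_F. \tag{S.13}$$
If $\dot y=-A_sy-\zeta$, then $\Sigma=\Sigma_s[y]$ satisfies
$$\tfrac14\tfrac d{ds}\|\Sigma\|_F^2=-\|A_s^{1/2}\Sigma\|_F^2-P_0\langle\zeta,\Sigma y\rangle. \tag{S.14}$$
We shall prove that $X(r)=\mathbb E[\delta]_r^4$ obeys
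$$X(t)\le C\beta^3\sigma_t/\sqrt n. \tag{S.15}$$

*Step 1: reduction to the linear part.* We use the standard device of dividing time into intervals of small dissipation, separately for each $z$. Fix a small constant $\tau>0$. For $k\ge1$, let
$$\rho_s^k(z)=\rho_s(z)\,\mathbf 1\Big\{(k-1)\tau\le\int_0^s|\delta(z)|_A^2<k\tau\Big\}.$$
By (S.3), only $k\le1+C/\tau$ occur. Starting from zero, solve
$$\dot\delta^0=-A_s\delta^0-\varepsilon a_s^V,\qquad\dot\delta^k=-A_s\delta^k-\rho^k .$$
Then $\delta=\sum_{k\ge0}\delta^k$. Since $A_s\succeq0$, (S.2) gives $\|\delta^k\|\le C\tau$ for $k\ge1$.

Wherever $\rho_s^k(z)\neq0$, all later components still vanish. There $\delta_s(z)$ equals the partial sum $\delta_s^{\le k}(z)$. Thus (S.13) holds for $\rho^k$ with $w_s[\delta^{\le k}]$ in place of $w_s[\delta]$. Inserting this in (S.14) yields
$$[\delta^k]_r^4\le C\tau^2[\delta^{\le k}]_r^4 .$$
Choose $\tau$ so that $[\delta^k]_r\le\frac12[\delta^{\le k}]_r$. Then $[\delta^{\le k}]_r\le2[\delta^{\le k-1}]_r$, and hence $[\delta]_r\le C[\delta^0]_r$.

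For $y=\delta^0$, the last term of (S.14) is at most $\varepsilon\|\Sigma\|_F\|P_0[\delta_s^0\otimes a_s^V]\|_F$. Integration and Cauchy–Schwarz give
$$[\delta]_r^4\le C[\delta^0]_r^4\le\frac{C\beta}n\int_0^r\|P_0[\delta_s^0\otimes a_s^V]\|_F^2\,ds. \tag{S.16}$$

*Step 2: the integrand.* Fix $r\le t$ and write
$$P_0[\delta_r^0\otimes a_r^V]=M_r[\bar a_r]+P_0\delta_r\otimes P_0a_r^V-P_0[(\delta_r-\delta_r^0)\otimes a_r^V].$$

For the last term, the operator $s\mapsto P_0[(\delta_s-\delta_s^0)\otimes a_r^V]$ satisfies (S.11) without its final term. By (S.13), its expected squared norm at $s=r$ is at most $CX(r)$.

For the middle term, the average of $a_r^{W_{-j}}(W_j)$ over $j$ equals $-\dot\vartheta_r^W/\{(N+1)\varepsilon\}$. By Lemma S.B.2 and (S.9), this average differs from the average of $P_0a_r^{W_{-j}}$ by at most $C\{n^{-1}+e(r)\}$ in mean square. By (S.9) again, each $P_0a_r^{W_{-j}}$ differs from $P_0a_r^V$ by at most $Ce(r)$ in mean square. Now (S.4) and (S.8) give
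$$\int_0^t\mathbb E\|P_0a_r^V\|^2\,dr\le C .$$

For the first term, take $b=\bar a_r$, for which $\mathfrak s(b)\le C\{n^{-1}+e(r)\}^{1/2}$. By (S.11) and (S.13),
$$\mathbb E\|M_r[b]\|_F^2\le CX(r)+2\varepsilon\int_0^r|J_s|\,ds,\qquad J_s=\mathbb E\big[\langle a_s^V(Z),\delta_s(Z')\rangle K\big].$$
Put $u=\langle Z,\vartheta_s^W\rangle$, and for a list $U$ put $\lambda^U=\varphi'(\langle Z,\vartheta_s^{U+Z}\rangle)$. Because $K$ is centered in $Z'$,
$$J_s=\mathbb E[\lambda^VuK]=\mathbb E[\lambda^WuK]+\mathbb E[(\lambda^V-\lambda^W)uK].$$
All the margins that appear here lie within $C\beta$ of one another. The functions $\log|\varphi'|$ and $\log\varphi''$ are Lipschitz. Also $|u\varphi'(u)|\le1+\varphi(u)$ and $u^2\varphi''(u)\le C$. Consequently,
$$|\lambda^Wu|\le C\{1+\ell_Z(\vartheta_s^W)\},\qquad|(\lambda^V-\lambda^W)u|\le C|D_s|_{A_Z(\vartheta_s^{V+Z})}.$$
The first bound gives $\|\lambda^Wu\|_2\le C\sigma_t$ for either value of $N$, since one added observation changes the loss by at most $C\beta$. Lemma S.B.3 yields
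$$|J_s|\le C\sigma_t\mathfrak s(b)+Ce(s)^{1/2}.$$
By (S.8), $\varepsilon\int_0^te^{1/2}\le C\beta/\sqrt n$. Hence
$$\mathbb E\|M_r[\bar a_r]\|_F^2\le CX(r)+C\beta\sigma_t\{n^{-1}+e(r)\}^{1/2}.$$

*Step 3: conclusion.* By (S.8), $\int_0^t(n^{-1}+e)^{1/2}\le C\beta\sqrt n$. Substituting Step 2 in (S.16) gives
$$X(r)\le\frac{C\beta^3\sigma_t}{\sqrt n}+\frac{C\beta}n\int_0^rX(s)\,ds .$$
Grönwall's inequality proves (S.15). Since $Z$ is independent of $(V,Z')$ and $\|Z\|\le1$,
$$\mathbb E\langle Z,\delta_t(Z')\rangle^2\le\mathbb E\|\Sigma_t[\delta]\|_F\le C(\beta^3\sigma_t/\sqrt n)^{1/2}. \tag{S.17}$$

For $N=n-2$, this bounds $\mathbb E(\partial f_1)^2$ in the proof of Theorem 6.1, because $\varphi$ is 1-Lipschitz. Lemma S.B.2 then gives the stated bound for $\mathsf C_n^{\rm LOO}-\mathsf R_S^-$.

For $N=n-1$, (S.17) bounds $\mathbb E\langle Z,\vartheta_t^S-\theta_{-1,t}\rangle^2$. By (S.4), $\|\vartheta_t^S-\theta_t\|\le C\beta/\sqrt t\le Cn^{-1/2}$. This gives the bound for $\langle Z,\Delta_{1,t}\rangle$. Finally, $\|\mathsf R_S^--\mathsf R_S\|_2\le\|\langle Z,\Delta_{1,t}\rangle\|_2$. ∎

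## S.D Proofs for the lower bounds and the two-layer network

*Proof of Theorem 6.4(i).* Let $p=\lceil t\rceil$, and let $P_0$ be uniform on the standard basis of $\mathbb R^p$. With $g=-\varphi'$, let $U$ solve $U'=g(U)$, $U(0)=0$. A coordinate with empirical frequency $\pi$ equals $U(s\pi)$ at time $s$. In particular, all losses along full and deleted paths lie in $[0,\log2]$. The function $\Phi=\varphi\circ U$ has derivative $-g(U)^2$, so it is strictly decreasing and convex.

The number $\nu$ of other observations equal to $Z_1$ is binomial, with mean in $[1/(4\beta),1/\beta]$. The Paley–Zygmund and Markov inequalities show that the event
$$\mathcal E=\{1/8\le\beta\nu\le40\}$$
has probability at least $1/40$.

The coordinate of a training observation has count $\nu+1$. That of a fresh observation has a count distributed as $\nu$ plus an independent Bernoulli$(1/p)$ variable. Therefore
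$$\mathbb E\{\mathsf R_S(t)-\mathsf T_n(t)\}=(1-1/p)\,\mathbb E\{\Phi(\beta\nu)-\Phi(\beta\nu+\beta)\}\ge c\beta .$$

For Flow-ALO, use (S.6) with $\psi=0$. Its integrand is nonnegative. On $\mathcal E$, we have $\varepsilon\nu t\in[1/8,41]$ and $(\nu+1)/n-\varepsilon\nu\ge1/(2n)$. For $s\in[t/2,t]$, it follows that $u_s-v_s\ge c\beta$. Moreover, $u_s$ and $v_s$ lie in a fixed compact subinterval of $(0,\infty)$, on which $g''\ge c$. Thus $v_t-w_t\ge c\beta^2$ on $\mathcal E$, and
$$\mathbb E\{\widetilde{\mathsf C}_n(t)-\mathsf C_n^{\rm LOO}(t)\}\ge c\beta^2 .$$
The deleted frequencies average to the full frequencies, so convexity of $\Phi$ gives $\mathsf R_S^-\ge\mathsf R_S$. Since $\mathbb E\mathsf C_n^{\rm LOO}=\mathbb E\mathsf R_S^-$, the claim follows. ∎

*Proof of Theorem 6.4(ii).* Let $P_0$ be uniform on $\{-1,1\}$, and take $\Theta=\mathbb R$ and $\theta_0=0$. With $B=4\log n$, put
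$$\ell_z(\theta)=B^{-1}\varphi(z\theta-B).$$
Every full or deleted flow satisfies $\dot\theta\le e^{B-\theta}$ and the symmetric lower bound. Hence $|\theta_s|\le B+\log(1+n)\le2B$. The losses along these flows are at most 4, so $\sigma_t\le5$.

On $|\theta|\le B/2$,
$$\ell_z'(\theta)=-B^{-1}\{z+O(n^{-2})\},\qquad0\le\ell_z''(\theta)\le B^{-1}n^{-2}.$$
Let $\bar Z$ be the sample mean. Since $1\le n/t\le\sqrt n$, Stirling's formula gives
$$\mathbb P(|\bar Z|\le1/t)\ge c/(\beta\sqrt n).$$
On this event $|\theta_s|\le2/B$, and the deleted and response paths stay within $C/B$ of zero. Both $\dot\Delta_i$ and $\dot d_i$ equal $B^{-1}\{\varepsilon(\bar Z-Z_i)+O(n^{-2})\}$. Both scores therefore exceed $\mathsf T_n(t)$ by $\{1+o(1)\}\beta/B^2$. On the other hand,
$$|\mathsf R_S(t)-\mathsf T_n(t)|\le\frac{|\bar Z|\,|\theta_t|}B\le\frac2{tB^2}\le\frac\beta{8B^2}.$$
Each score thus has mean-square error at least $c\beta/(\sqrt nB^4)$. ∎

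*Proof of Corollary 6.6.* Along the full and deleted flows, $|\dot\alpha_r|\le m^{-1/2}$. Hence $|\alpha_r|\le2$ for $t\le\sqrt m$.

Fix $Q\ge3$, and replace $\alpha_r$ in the network by $\chi(\alpha_r)$. Here $\chi$ is smooth, is bounded together with its first three derivatives, and equals the identity on $[-Q,Q]$. This modification does not change $\theta$, $\theta_{-i}$ or $d_i$.

The modified network is a sum over separate parameter blocks. Therefore, on all of $\Theta$,
$$\|\nabla f\|\le C_Q,\qquad\|\nabla^2f\|_{\rm op}+\|\nabla^3f\|_{\rm op}\le C_Qm^{-1/2}.$$
With $\kappa=2C_Qm^{-1/2}$, we obtain
$$A_z\succeq\varphi''\,\nabla f\otimes\nabla f+(\kappa/2)I .$$
The chain rule, the inequalities $|\varphi'''|\le\varphi''\le|\varphi'|\le1$, and Young's inequality give
$$|\nabla^3\ell_z[u,u,v]|\le C_Q'\|v\|\big\{\varphi''\langle\nabla f,u\rangle^2+m^{-1/2}\|u\|^2\big\}.$$
Thus Assumption 2.1 holds, and $t$ is admissible, for an $L$ depending only on $Q$.

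Taking $Q=3$ shows that $\|d_i\|\le C_0$ for an absolute constant $C_0$. Now take $Q=3+C_0$. The modification then leaves the Flow-ALO score unchanged as well, and Theorems 4.1 and 6.2 apply. ∎
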